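# Binary tests determine the minimum outage error probability and the MMSE in Gaussian noise above a critical SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, Bayesian estimation of a scalar parameter of a signal in white Gaussian noise is considered. A class of lower bounds on the outage error probability is derived, in which the error probabilities of all relevant binary tests are added. For any finite set of equiprobable signals and any error threshold, the ratio of the minimum outage error probability to the union bound is shown to lie in $[1-4\eta,1]$. Here $\eta$ is the minimax error probability of the same signals at one quarter of the signal-to-noise ratio (SNR). For $M$ signals, the union bound is then shown to be asymptotically exact whenever the error probability tends to zero and is at most $M^{-1-\varepsilon}$. Both the factor one quarter and the exponent $1$ are best possible.

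Next, smooth signals with a regular prior on an interval are considered, whose sidelobes stay below the mainlobe and satisfy an integrability condition. The minimum outage error probability beyond the mainlobe and the minimum mean-square-error (MMSE) are given by explicit integrals. These hold within a factor $1+o(1)$ as the SNR grows, up to a vanishing displacement of the integration limits, uniformly in the interval length and the sidelobe pattern. For a single tone of known amplitude and phase, the Ziv–Zakai and Routtenberg–Tabrikian bounds asymptotically miss the threshold SNR by at least 1.76 dB.

## I. Introduction

The MMSE is the usual benchmark in Bayesian parameter estimation. Its evaluation requires integration over the observation space, and it is therefore often replaced by a lower bound [2]. The Ziv–Zakai lower bound (ZZLB) [3]–[6] is popular in nonlinear problems, since it needs only the error probabilities of binary tests.

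A finer benchmark is the minimum outage error probability, that is, the smallest achievable probability of an error larger than $h/2$. Routtenberg and Tabrikian [1] derived a class of lower bounds on this quantity. The best of them compares each parameter value with its translates by multiples of $h$. It improves on the binary bound underlying the ZZLB (see also [7]), and it is exact for unimodal posteriors. In the threshold region, however, large errors come from many secondary peaks of the posterior, and a lattice of spacing $h$ meets few of them. The need for a lower bound that accounts for many competing peaks was raised again recently, for a different model, in [8].

In practice, the threshold is predicted by adding outlier probabilities over the sidelobes [9]–[11]. This approximates the performance of the maximum likelihood estimator, but gives no lower bound for other estimators. Exponential orders are known for optimized signals [12] and for pulse position modulation [13]. The corresponding question in detection is the accuracy of the union bound. This bound is asymptotically exact for a fixed constellation [14]. For growing signal sets, inequalities involving triples of signals give lower bounds [15] and sufficient conditions for tightness of its exponent [16], [17].

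In this paper, it is shown that the sum of the binary error probabilities is nearly a *lower* bound, provided that the parameter can be located at an SNR lower by 6 dB. This gives a nonasymptotic class of bounds for arbitrary signals in white Gaussian noise (Theorem 1). For finite equiprobable signal sets, it gives conditions with sharp constants for exactness of the union bound (Theorem 2). For smooth signals satisfying conditions (A1)–(A3) below, it leads to asymptotic formulas for the minimum outage error probability and the MMSE (Theorem 3). Neither unimodality nor shift invariance is assumed.

The problem is stated in Section II, and the bounds are derived in Section III. Finite signal sets and smooth signals are treated in Sections IV and V. Sections VI and VII contain properties and examples, and Section VIII concludes. Proofs are collected in the appendices.

## II. Problem statement

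The observation is
$$\mathbf x=\mathbf s(\theta)+\mathbf n\in\mathbb R^N,$$
where $\mathbf n$ is independent of $\theta$ and has the standard Gaussian density $\phi$. No constant below depends on $N$. The parameter $\theta\in\mathbb R$ has density $f$ with respect to Lebesgue measure, or to counting measure on a finite set. In the latter case, integrals over $\theta$ are sums. Write
$$p_\theta=f(\theta)\phi(\mathbf x-\mathbf s(\theta)),\qquad t=|\theta-\theta'|,\qquad d=\|\mathbf s(\theta)-\mathbf s(\theta')\|,\qquad \rho=e^{-d^2/8}.$$
The binary test between equiprobable $\theta$ and $\theta'$ has error probability $Q(d/2)$, where $Q$ is the Gaussian tail function.

The minimum $h$-outage error probability is
$$P(h)=\inf_{\hat\theta}\Pr\big(|\hat\theta-\theta|>h/2\big),$$
and it satisfies
$$\mathrm{MMSE}\ge\frac12\int_0^\infty hP(h)\,dh.\tag{1}$$
For a continuous parameter, the Ziv–Zakai lower bound on $P(h)$ and the tightest bound of [1] are, respectively,
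$$A(h)=\iint\min(p_\theta,p_{\theta+h})\,d\theta\,d\mathbf x,\qquad R(h)=1-\int\!\!\int_0^h\max_{l\in\mathbb Z}p_{\theta+lh}\,d\theta\,d\mathbf x .$$
Valley filling replaces $A$ by $\bar A(h)=\sup_{t\ge h}A(t)$, and similarly $R$ by $\bar R$.

## III. A class of lower bounds on the $h$-outage error probability

### A. Derivation of the class

Let $\lambda(\mathbf x;\theta,\theta')\ge0$ be symmetric in $\theta,\theta'$, and suppose that $\int\lambda\,d\theta'\le p_\theta$. Then
$$P(h)\ge\iint_{\theta'-\theta>h}\int\lambda\,d\mathbf x\,d\theta\,d\theta'.\tag{2}$$
Indeed, for given $\mathbf x$, every pair with $\theta'-\theta>h$ has a member in $O=\{u:|u-\hat\theta|>h/2\}$. Hence
$$\iint_{\theta'-\theta>h}\lambda\,d\theta\,d\theta'\le\int_O\int\lambda\,d\theta'd\theta\le\int_Op_\theta\,d\theta .$$
This is the classical weak duality between fractional matchings and vertex covers, which is used for classification in [18].

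The task is to assign to each $\theta$ only a few rivals at a time. The test between $\theta$ and $\theta'$ errs mainly when $\mathbf x$ resembles a noisy version of the midpoint $\frac12\mathbf s(\theta)+\frac12\mathbf s(\theta')$, as in the tilting argument of [19]. In that case $\mathbf x-\frac12\mathbf s(\theta)$ resembles an observation of $\theta'$ at half the amplitude. A receiver for the half-amplitude problem can therefore name the rival of $\theta$.

**Theorem 1.** *Let $S_\theta\subset\mathbb R^N$ be a jointly measurable family of convex sets such that $\{\theta:\mathbf y\in S_\theta\}$ has measure at most $\ell$ for every $\mathbf y$. Let $\eta(\theta)=\Pr\big(\frac12\mathbf s(\theta)+\mathbf n\notin S_\theta\big)$. Then, for every $h\ge0$,*
$$P(h)\ge\frac2\ell\iint_{\theta'-\theta>h}\min\{f(\theta),f(\theta')\}\,Q(d/2)\,\big[1-2\eta(\theta)-2\eta(\theta')\big]_+\,d\theta\,d\theta'.\tag{3}$$

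*Proof:* See Appendix A.

### B. Example: nearest-signal regions

Let $\theta$ be uniform on $[0,T]$ and let $\mathbf s$ be continuous. Let $S_\theta$ consist of the points that are strictly closer to $\frac12\mathbf s(\theta)$ than to every $\frac12\mathbf s(u)$ with $u\in[0,T]$ and $|u-\theta|\ge\ell$. These sets are convex, and $S_\theta\cap S_{\theta'}$ is empty when $t\ge\ell$. With $\eta=\sup_\theta\eta(\theta)$, (3) and (1) give
$$P(h)\ge\frac{1-4\eta}{\ell}\int_h^\infty A(t)\,dt,\qquad \mathrm{MMSE}\ge\frac{1-4\eta}{4\ell}\int_0^\infty t^2A(t)\,dt.\tag{4}$$
Thus, the supremum used in valley filling is replaced by a sum over intervals of length $\ell$.

## IV. Exactness of the union bound for finite signal sets

Let $\theta$ be uniform on $M\ge2$ real values $\theta_i$, with distinct signals $\mathbf s_i$ and distances $d_{ij}$. The union bound is
$$U(h)=\frac2M\sum_{\theta_j-\theta_i>h}Q(d_{ij}/2).$$
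Let $P_e=P(0)$ be the minimum error probability. Let $\eta$ be the minimax error probability for the signals $\frac12\mathbf s_i$, that is, the smallest achievable maximum of the $M$ conditional error probabilities.

**Theorem 2.** *For every $h\ge0$,*
$$(1-4\eta)\,U(h)\le P(h)\le U(h).\tag{5}$$
*Moreover, for every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, such that $P_e\le M^{-1-\varepsilon}$ implies $\eta\le P_e^{\,c}$.*

*Proof:* See Appendix B.

Hence, along any sequence of signal sets with $P_e\le M^{-1-\varepsilon}$ and $P_e\to0$, one has $P(h)=(1-o(1))U(h)$ uniformly in $h$. No assumption is made on the geometry of the signals. If the $\theta_i$ are placed in two distant clusters, (5) also applies to the minimum error probability of any single message bit.

The second assertion of Theorem 2 rests on the following way of simulating a full-amplitude observation from a half-amplitude one.

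**Lemma 1.** *For each $r>1$ there is $\alpha=\alpha(r)>0$ with the following property. Given finitely many signals $\mathbf s_i$ and positive weights $q_i$ summing to one, there is a randomized map $\Gamma$ such that, for every $i$ and every Borel set $E$,*
$$\Pr\big(\Gamma(\tfrac12\mathbf s_i+\mathbf n)\in E\big)\le\big[q_i^{-r}\Pr(\mathbf s_i+\mathbf n\in E)\big]^{\alpha}.$$

*Proof:* See Appendix B.

## V. The minimum outage error probability and the MMSE for smooth signals

Let $\theta\in[0,T]$ with $T\ge1$, where the unit of length is comparable to the mainlobe width. Let $\gamma$ denote the SNR scale. Fix $B\ge1$ and $\varepsilon>0$, and assume the following for $\theta,\theta'\in[-1,T+1]$.

- **(A1)** The signal is three times continuously differentiable, $\|\mathbf s^{(j)}(\theta)\|^2\le B\gamma$ for $j=0,1,2,3$, and $d^2\ge(\gamma/B)\min(1,t^2)$.
- **(A2)** On $[0,T]$, the function $Tf$ is $B$-Lipschitz and takes values in $[1/B,B]$.
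- **(A3)** $\displaystyle\sup_\theta\int_{t\ge1}t^{1+\varepsilon}e^{-d^2/8}\,d\theta'\le B$.

The signal, the prior and $T$ may all vary with $\gamma$. In particular, $T$ may be exponentially large in $\gamma$.

Let $J(\theta)=\|\mathbf s'(\theta)\|^2$ be the Fisher information, and define
$$\kappa=\frac12\left(J(\theta)+\Big[\frac{\partial^2}{\partial\theta^2}\frac{d^2}2\Big]_+\right),\qquad \kappa'=\frac12\left(J(\theta')+\Big[\frac{\partial^2}{\partial\theta'^2}\frac{d^2}2\Big]_+\right),$$
$$k(\theta,\theta')=\sqrt{f(\theta)f(\theta')}\;\frac{(\kappa\kappa')^{1/4}}{d}\;e^{-d^2/8}.\tag{6}$$
In (6), $f$ is continued beyond $[0,T]$ by its endpoint values. For a small displacement $a$ of either sign, let
$$\mathcal D_h(a)=\{(\theta,\theta'):\ \theta\ge-a,\ \ \theta'\le T+a,\ \ \theta'-\theta\ge h-a\},$$
$$G_h(a)=\frac1\pi\iint_{\mathcal D_h(a)}k\,d\theta\,d\theta',\qquad F(a)=\frac14\iint_{-a\le\theta<\theta'\le T+a}t^2k\,d\theta\,d\theta'.$$

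**Theorem 3.** *Assume (A1)–(A3), and let $\Delta=\gamma^{-1/4}$. As $\gamma\to\infty$,*
$$(1-o(1))\,G_h(-\Delta)\le P(h)\le(1+o(1))\,G_h(\Delta)\qquad\text{for all }h\ge1,\tag{7}$$
$$(1-o(1))\,F(-\Delta)\le\mathrm{MMSE}\le(1+o(1))\,F(\Delta).\tag{8}$$
*The terms $o(1)$ depend only on $\gamma$, $B$ and $\varepsilon$.*

*Proof:* See Appendices C–E.

When the strips of width $\Delta$ around the integration limits carry a vanishing share of the integrals, the theorem gives $P(h)\sim G_h(0)$ and $\mathrm{MMSE}\sim F(0)$. Otherwise, it asserts only the displayed inequalities.

## VI. Properties of the bounds

### A. Relation to the ZZLB and to the bounds of [1]

Nonnegative numbers satisfy $\sum_la_l-\max_la_l\le\sum_{l<l'}\min(a_l,a_{l'})$. Taking $a_l=p_{\theta+lh}$ and integrating gives
$$\bar R(h)\le\sum_{l\ge1}\bar A(lh).\tag{9}$$
Since $\sum l^{-2}<2$, the MSE bound of [1] is at most twice the ZZLB. Both thus weight a binary test at separation $t$ in proportion to $t$, whereas (4) and (8) weight it in proportion to $t^2$. Example 1 shows that the resulting gain is unbounded.

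### B. Range of validity

Condition (A3) holds, with a suitable $B$, if $d^2\ge16(1+\varepsilon)\ln t$ for $t\ge1$. It also holds if $\sup_\theta\int_{t\ge1}t^2\rho\,d\theta'\le B$. The latter condition allows the outlier part of $F$ to be of order one. In comparison, the mainlobe part of $F$ is the Cramér–Rao term $(1+o(1))\mathrm E[1/J(\theta)]$, which is of order $1/\gamma$ (Appendix E). A single kernel therefore describes both the small-error regime and the onset of the threshold.

### C. Sharpness of Theorem 2

Consider $M$ orthogonal signals with $\|\mathbf s_i\|^2=2(1+\sqrt a)^2\ln M$, where $0<a<1$. Their error probability is $P_e=M^{-a+o(1)}$ [20, Sec. 8.2]. Since $U(0)=(M-1)Q(\|\mathbf s_i\|/\sqrt2)$,
$$U(0)/P_e=M^{(1-\sqrt a)^2/2+o(1)}\to\infty.$$
Hence the exponent $1$ in Theorem 2 cannot be lowered.

Next, given $\beta>1/2$, choose $a<1$ with $\beta(1+\sqrt a)>1$. The signals $\beta\mathbf s_i$ then operate below capacity, so their minimax error probability tends to zero. Hence the amplitude factor $1/2$ cannot be increased.

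## VII. Examples

### A. Example 1: frequency of a single tone

Consider $n$ complex samples $\sqrt{\gamma/n}\,e^{\mathrm i\theta m/n}$, $m=-\frac{n-1}2,\dots,\frac{n-1}2$, with $\theta$ uniform on $[0,T]$ and $T=\pi n$. Then
$$d^2=2\gamma(1-r(t)),\qquad r(t)=\frac{\sin(t/2)}{n\sin(t/2n)},\qquad J\sim\gamma/12 .$$
Summation by parts gives $|r(t)|+|r''(t)|=O(1/t)$ for $t\le T+2$. On compact sets, $r$ and its derivatives converge to those of $\sin(t/2)/(t/2)$. Thus (A1) holds.

Let $n\to\infty$ with $\gamma/\ln T$ in a compact subset of $(8,\infty)$. For $1\le t\le\gamma^2/2$, $\rho$ is exponentially small in $\gamma$. For $t\ge\gamma^2/2$,
$$\rho\sim e^{-\gamma/4},\qquad \kappa\sim\kappa'\sim\gamma/24,\qquad k\sim\frac{e^{-\gamma/4}}{4\sqrt3\,T}.$$
Hence (A3) holds, and Theorem 3 gives
$$P(h)\sim\frac{(T-h)^2}{8\sqrt3\,\pi T}\,e^{-\gamma/4}\quad(\gamma^2\le h\le T-\gamma),\qquad \mathrm{MMSE}\sim\frac{12}\gamma+\frac{T^3e^{-\gamma/4}}{192\sqrt3}.\tag{10}$$
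By (9), $\bar R(h)$ is smaller than $P(h)$ by a factor of order at least $h\sqrt\gamma$ for $\gamma^2\le h\le T/2$.

According to (10), the threshold is at $\gamma\sim12\ln T$. The valley-filled ZZLB is $O(1/\gamma+T^2e^{-\gamma/4})=O(1/\gamma)$ throughout the range considered, and so is the bound of [1]. Both therefore miss the threshold asymptotically by at least $10\log_{10}(12/8)\approx1.76$ dB.

When $\gamma/\ln T$ stays in a compact subset of $(8,12)$, integration of (10) also gives
$$\frac12\int_0^\infty hP(h)\,dh\sim\frac{\mathrm{MMSE}}{\pi}.$$
In this range, even the exact minimum outage error probability loses a factor $\pi$ when substituted in (1).

### B. Example 2: one dominant sidelobe

Let $T$ be fixed and let the prior be uniform. Let $\mathbf s=\sqrt\gamma\,\mathbf s_0$ satisfy (A1), where $\langle\mathbf s_0(\theta),\mathbf s_0(\theta')\rangle=r(t)$ is fixed. Suppose that $h\ge1$ and that $r$ has a unique maximizer $t_0$ on $[h,T]$. Suppose also that $t_0$ is interior and that $c_0=r''(t_0)/r''(0)>0$.

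At $t_0$ one has $\kappa=\kappa'=J(1+c_0)/2$. Laplace's method applied to (7) gives
$$P(h)\sim\sqrt{\frac{1+c_0}{2c_0}}\;\bar A(h).$$
The valley-filled Ziv–Zakai outage bound is therefore asymptotically exact if and only if the sidelobe has the same curvature as the mainlobe.

## VIII. Conclusion

A class of outage bounds was derived in which a half-amplitude receiver selects the competing parameter value. For finite equiprobable signal sets, the union bound is nearly exact whenever the minimax error probability is small at an SNR lower by 6 dB. For smooth signals satisfying (A1)–(A3), the same idea gives the asymptotic formulas (7) and (8). The results concern scalar parameters in white Gaussian noise, and no formula is claimed at SNRs where these conditions fail.

## Appendix A. Proof of Theorem 1

Write $\mathbf s_1=\mathbf s(\theta)$ and $\mathbf s_2=\mathbf s(\theta')$. In (2), take
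$$\lambda=\frac{\min\{f(\theta),f(\theta')\}}{\ell}\,\min_{i=1,2}\phi(\mathbf x-\mathbf s_i)\;\mathbf 1\{\mathbf x-\tfrac12\mathbf s_1\in S_{\theta'}\}\,\mathbf 1\{\mathbf x-\tfrac12\mathbf s_2\in S_\theta\}.$$
This function is symmetric. The first indicator confines $\theta'$ to a set of measure at most $\ell$, so $\int\lambda\,d\theta'\le p_\theta$.

Put $\mathbf x=\frac12(\mathbf s_1+\mathbf s_2)+\mathbf z$, and let $\xi$ be the component of $\mathbf z$ along $\mathbf s_1-\mathbf s_2$ (along any direction if $d=0$). Then
$$\min_i\phi(\mathbf x-\mathbf s_i)=\rho\,\phi(\mathbf z)\,e^{-d|\xi|/2}.$$
This function has integral $2Q(d/2)$. Let $\nu$ be the probability law of $\mathbf z$ obtained by normalizing it. Under $\nu$, the remaining components of $\mathbf z$ are standard Gaussian and independent of $\xi$.

The law of $\xi$ under $\nu$ is symmetric, and its density relative to the Gaussian law is nonincreasing in $|\xi|$. A half-line that avoids the origin therefore has at most its Gaussian probability. A half-line that contains the origin has at most twice its Gaussian probability, because the latter is at least $1/2$.

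The complement of a convex set meets each line in at most two disjoint half-lines. Conditioning on the remaining components thus gives
$$\nu(\tfrac12\mathbf s_2+\mathbf z\notin S_{\theta'})\le2\eta(\theta'),\qquad \nu(\tfrac12\mathbf s_1+\mathbf z\notin S_\theta)\le2\eta(\theta).$$
These are the events on which the two indicators vanish, and (3) follows. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $\mathbf v_i=\frac12\mathbf s_i$. Given $\mathbf y$, form a path $\mathbf Y(\tau)$, $0\le\tau\le1$, by adding an independent Brownian bridge to $\tau\mathbf y$. If $\mathbf y=\mathbf v_i+\mathbf n$, then $\mathbf Y(\tau)=\tau\mathbf v_i+\mathbf W(\tau)$, where $\mathbf W$ is a Brownian motion. Define
$$q_j(\tau)\propto q_je^{\langle\mathbf v_j,\mathbf Y(\tau)\rangle-\tau\|\mathbf v_j\|^2/2},\qquad \hat{\mathbf v}(\tau)=\sum_jq_j(\tau)\mathbf v_j,\qquad \Gamma(\mathbf y)=\mathbf y+\int_0^1\hat{\mathbf v}\,d\tau,$$
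where the $q_j(\tau)$ sum to one.

Fix $i$, and put $\mathbf g=\mathbf v_i-\hat{\mathbf v}$, $X=\int_0^1\langle\mathbf g,d\mathbf W\rangle$ and $V=\int_0^1\|\mathbf g\|^2d\tau$. Itô's formula gives the identity underlying Duncan's theorem [21]:
$$X+V/2=\ln\big(q_i(1)/q_i\big)\le\ln(1/q_i).\tag{11}$$
Also, $\Gamma=\mathbf s_i+\mathbf W(1)-\int_0^1\mathbf g\,d\tau$, and $\mathbf g$ is bounded and adapted. By Girsanov's theorem, with $\Lambda=e^{X-V/2}$,
$$\Pr(\mathbf s_i+\mathbf n\in E)=\mathrm E[\Lambda\mathbf 1\{\Gamma\in E\}].$$

Let $z=(r-1)/(r+1)$ and $\mu=z(1-z)/2$, so that $r\mu=z(1+z)/2$. Then
$$\Lambda^{-\mu}=e^{-zX-z^2V/2}\,e^{r\mu(X+V/2)}.$$
The first factor has mean one, so (11) gives $\mathrm E\Lambda^{-\mu}\le q_i^{-r\mu}$. By Hölder's inequality,
$$\Pr(\Gamma\in E)^{1+\mu}\le\big(\mathrm E[\Lambda\mathbf 1\{\Gamma\in E\}]\big)^\mu\,\mathrm E\Lambda^{-\mu}.$$
The lemma follows with $\alpha=\mu/(1+\mu)$. ∎

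*Proof of Theorem 2.* Given $\mathbf x$, discard the less probable member of every pair with $\theta_j-\theta_i>h$. The remaining values lie in an interval of length $h$, whose center is taken as the estimate. The discarded mass is at most $\sum_{\theta_j-\theta_i>h}\min(p_{\theta_i},p_{\theta_j})$. Integration over $\mathbf x$ gives $P(h)\le U(h)$.

A finite testing problem has a minimax rule that is Bayes for a least favorable prior [22]. For distinct Gaussian signals, the regions of a Bayes rule are disjoint open convex polyhedra, up to null sets. Theorem 1 with these regions and $\ell=1$ gives the lower bound in (5).

Finally, let $e_i>0$ be the conditional error probabilities of maximum likelihood detection at full amplitude. Apply Lemma 1 with $r=1+\varepsilon/2$ and $q_i\propto e_i^{1/r}$, and follow $\Gamma$ by this detector. By concavity and $M\le P_e^{-1/(1+\varepsilon)}$,
$$\eta\le\Big(\sum_ie_i^{1/r}\Big)^{r\alpha}\le(M^rP_e)^\alpha\le P_e^{\alpha\varepsilon/(2+2\varepsilon)}.\qquad∎$$

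## Appendix C. Auxiliary results for Theorem 3

Constants $C,c>0$ depend only on $B$ and $\varepsilon$, and $\gamma$ is large. A quantity is *negligible* if it is uniformly $O(\gamma^{-j})$ for every $j$. Set
$$L=\ln\gamma,\qquad w=\gamma^{-2/5},\qquad \delta=\gamma^{-3/8},$$
so that $L^2/\sqrt\gamma\ll w\ll\delta\ll\Delta$ and $\gamma\delta^3\to0$. For $t\ge1/4$, (A1) gives $d^2\asymp\kappa\asymp\kappa'\asymp\gamma$, and hence $k\asymp\rho/T$.

### 1) Cells

Take a grid of spacing $w$ with a uniformly random offset. A *cell* $I$ is the interval of length $w$ centered at a grid point $c_I$. Two partitions are used:

- The *outer partition* consists of the cells meeting $[0,T]$, with $p_u$ defined through the continued $f$.
- The *inner partition* consists of the cells contained in $[0,T]$, with the first and last stretched to reach $0$ and $T$.

Inequalities are derived for each offset and then averaged. Let
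$$m_I=\int_Ip_u\,du,\qquad Z_I=\int_I\sqrt{p_u}\,du,\qquad a_I=\sqrt{m_I}/Z_I .$$
Then
$$a_I^2\le\frac{\sup_I\sqrt{p_u}}{Z_I}\le\frac1w+\sup_I|\partial_u\ln p_u| .$$
If $\mathbf x=\mathbf v+\mathbf n$ with $\|\mathbf v\|^2\le B\gamma$, the last supremum is at most $C\gamma+|\langle\mathbf n,\mathbf s'(c_I)\rangle|+\int_I|\langle\mathbf n,\mathbf s''(u)\rangle|\,du$. Hence
$$\mathrm E\,a_I^4\le C\gamma^2.\tag{12}$$

Let $\mathrm E_{\theta\theta'}$ and $\Pr_{\theta\theta'}$ refer to the midpoint law $\mathbf x=\frac12(\mathbf s(\theta)+\mathbf s(\theta'))+\mathbf n$. The function $\sqrt{p_\theta p_{\theta'}}$ equals $\sqrt{f(\theta)f(\theta')}\,\rho$ times the density of this law. Therefore, for functions $\psi$ and $\chi(\mathbf x)$ with values in $[0,1]$,
$$\int\sqrt{m_Im_{I'}}\,\psi\Big(\ln\frac{m_I}{m_{I'}}\Big)\chi\,d\mathbf x=\int_I\int_{I'}\sqrt{f(\theta)f(\theta')}\,\rho\;\mathrm E_{\theta\theta'}[H\chi]\,d\theta'd\theta,\tag{13}$$
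where $H=a_Ia_{I'}\psi(\ln(m_I/m_{I'}))$. By (12), $\mathrm E_{\theta\theta'}H^2\le C\gamma^2$. Events of negligible probability thus contribute negligibly to $\mathrm E_{\theta\theta'}H$.

Two choices of $\psi$ are central:

- $\psi_1(z)=e^{-|z|/2}$ produces $\min(m_I,m_{I'})$ in (13), and $\int\psi_1=4$.
- $\psi_2(z)=1/(2\cosh(z/2))$ produces $m_Im_{I'}/(m_I+m_{I'})$, and $\int\psi_2=\pi$.

### 2) A half-amplitude receiver

**Lemma 2.** *For the inner partition there is a randomized estimator $\hat c$ with the following property. With $\hat c_I=\hat c(\mathbf x-\frac12\mathbf s(c_I))$, the probability $\Pr_{\theta\theta'}(|\hat c_I-c_{I'}|>\delta)$ is negligible for all cells $I,I'$ and all $\theta\in I$, $\theta'\in I'$.*

*Proof.* Let $\sigma(v)=\max_I\sum_{K:|c_K-c_I|>v}\rho(c_I,c_K)$. Since $|\partial_{\theta'}d^2|\le C\gamma$, comparison with the integral in (A3) gives
$$\sigma(v)\le Cw^{-1}e^{C\gamma w}v^{-1-\varepsilon}=e^{o(\gamma)}v^{-1-\varepsilon},\qquad v\ge2 .$$
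Split the sum at separation $e^{\gamma/(16B)}$ and use (A1) for smaller separations. This gives $\sigma(1)\le e^{-c\gamma}$. Another use of (A1) gives $\sigma(\delta)\le e^{-c\gamma\delta^2}$. A weighted geometric mean of the first two bounds, together with the third, yields
$$\sigma(v)\le(9v/w)^{-1-\varepsilon/2}e^{-c\gamma\delta^2},\qquad v\ge\delta.\tag{14}$$

Let $v_j=2^j\delta$ for $j\ge0$. The *windows of level $j$* are the intervals $[4lv_j,(4l+8)v_j]$, $l\in\mathbb Z$. Each contains at most $9v_j/w$ grid points, and each point lies in at most three of them.

For each window, apply Lemma 1 to the signals at its grid points, with equal weights and $r=1+\varepsilon/4$. Then output the grid point of the window whose signal is nearest to the output of $\Gamma$. Suppose the input is $\frac12\mathbf s(c_{I'})+\mathbf n$ with $c_{I'}$ in the window. By (14), the error exceeds $v_j$ with probability at most
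$$\big[(9v_j/w)^{-\varepsilon/4}e^{-c\gamma\delta^2}\big]^\alpha .$$

Start from a window containing $[0,T]$. An estimate of accuracy $v_{j+1}$ confines $c_{I'}$ to an interval of length $4v_j$, and hence to a known window of level $j$. Continue down to level $0$ to obtain $\hat c$. A union bound over all windows containing $c_{I'}$ shows that the final error exceeds $\delta$ with probability at most $Ce^{-c\gamma\delta^2}$.

Under $\Pr_{\theta\theta'}$, the input of $\hat c_I$ is $\frac12\mathbf s(c_{I'})+\mathbf n+\mathbf b$, where $\mathbf b$ is deterministic and $\|\mathbf b\|^2\le C\gamma w^2$. By the Cauchy–Schwarz inequality, this shift raises a probability $p$ to at most $e^{\|\mathbf b\|^2/2}\sqrt p$. Since $w\ll\delta$, the result is negligible. ∎

Integrals involving $\hat c$ are understood to be averaged over its randomization.

### 3) Regular pairs

Let $g=d^2/2$. A pair is called *regular* if
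$$|\partial_\theta g|,\ |\partial_{\theta'}g|\le L\sqrt\gamma\qquad\text{and}\qquad \partial_\theta^2g,\ \partial_{\theta'}^2g\ge-\gamma^{3/4}.$$

**Lemma 3.** *Let $h\ge1$ and $|a|\le\Delta$. The integral of $k$ over the irregular pairs of $\mathcal D_h(a)$ is at most a negligible multiple of its integral over $\mathcal D_h(a+\Delta/4)$. The same holds for $t^2k$.*

*Proof.* The second and third derivatives of $g$ in either variable are at most $C\gamma$ in modulus. Choose $c\le1/4$ small.

If a first-derivative condition fails, a step of length $cL/\sqrt\gamma$ in the descending direction lowers $g$ by at least $cL^2/2$. If a second-derivative condition fails, a step of length $c\Delta$ in a nonascending direction lowers $g$ by at least $c^2\gamma^{1/4}/4$.

Thus, at an irregular pair, $\rho=e^{-g/4}$ is at most a negligible multiple of the sum of eight fixed translates of $\rho$. Integrate this inequality and use $k\asymp\rho/T$. The translations change $t^2$ by a bounded factor. ∎

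### 4) Evaluation at a regular pair

A pair is called *central* if both of its points are at least $L^2/\sqrt\gamma$ from the ends of their cells. Apart from the stretched cells, a given pair is noncentral for a fraction $O(L^2\gamma^{-1/10})=o(1/L)$ of the offsets.

**Lemma 4.** *Let $(\theta,\theta')\in I\times I'$ be regular with $t\ge1/2$, and let $\psi\in\{\psi_1,\psi_2\}$. Then $\mathrm E_{\theta\theta'}H\le CL$. If the pair is also central, there is an event $\Omega$ such that $\mathrm E_{\theta\theta'}[H\mathbf 1_{\Omega^c}]$ is negligible and*
$$\mathrm E_{\theta\theta'}[H\mathbf 1_\Omega]=(1+o(1))\,\frac{\int\psi}{4\pi}\,\frac{(\kappa\kappa')^{1/4}}d.\tag{15}$$
*On $\Omega$, the cells $K\ne I$ with $|c_K-c_I|\le2\delta$ have total mass $o(m_I)$, and likewise for $I'$.*

*Proof.* Write $\mathbf n=\xi\mathbf e+\mathbf n^\perp$, where $\mathbf e=(\mathbf s(\theta)-\mathbf s(\theta'))/d$. Let $\Omega_0$ be the event that
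$$|\langle\mathbf n^\perp,\mathbf s'(\theta)\rangle|\le L\sqrt\gamma,\qquad \sup_{|u-\theta|\le3\delta}|\langle\mathbf n^\perp,\mathbf s''(u)\rangle|\le L\sqrt\gamma,$$
and that the same holds at $\theta'$. The supremum is bounded by its value at $\theta$ plus $\int|\langle\mathbf n^\perp,\mathbf s'''(u)\rangle|\,du$, so it is sub-Gaussian with scale $C\sqrt\gamma$. Hence $\Omega_0^c$ has negligible probability. Let $\Omega=\Omega_0\cap\{|\xi|\le L^3/\sqrt\gamma\}$.

On $\Omega$, Taylor's formula gives, uniformly for $|v|\le3\delta$,
$$\ln(p_{\theta+v}/p_\theta)=bv-\tfrac12\kappa_0v^2+o(1),\tag{16}$$
where
$$b=\langle\mathbf n^\perp,\mathbf s'(\theta)\rangle-\tfrac12\partial_\theta g,\qquad \kappa_0=\tfrac12\big(J(\theta)+\partial_\theta^2g\big).$$
The remainder is $O(\gamma\delta^3+L\sqrt\gamma\,\delta^2+L^3\delta)$. Regularity gives $|b|\le CL\sqrt\gamma$ and $\kappa_0=(1+o(1))\kappa$.

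Thus, up to a factor $1+o(1)$, $p_u$ is locally a Gaussian peak of width $\kappa_0^{-1/2}$, centered within $CL/\sqrt\gamma$ of $\theta$. This peak stays within a constant factor of its maximum over $I$ on a subinterval of length $1/(L\sqrt\gamma)$. Therefore $a_I^2\le CL\sqrt\gamma$.

For a central pair, $I$ contains all but a fraction $o(1)$ of the integrals of the peak and of its square root. This proves the assertion on neighboring cells, and gives
$$a_I^2=(1+o(1))\frac{\sqrt{2\pi/\kappa}}{4\pi/\kappa}=(1+o(1))\sqrt{\frac{\kappa}{8\pi}}.\tag{17}$$
The same statements hold for $I'$.

It remains to integrate over $\xi$. Fix $\mathbf n^\perp$ in $\Omega_0$, and let $z_0$ be the value of $\ln(m_I/m_{I'})$ at $\xi=0$. By (16), $|z_0|\le CL^2$. Since $\ln(p_\theta/p_{\theta'})=\xi d+\ln(f(\theta)/f(\theta'))$, one has, for every $\xi$,
$$\ln(m_I/m_{I'})=z_0+\xi d+O(|\xi|\sqrt\gamma\,w).$$
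For $|\xi|>L^3/\sqrt\gamma$ this gives $\psi\le e^{-cL^3}$. By (12), the contribution of $\Omega^c$ is therefore negligible.

For $|\xi|\le L^3/\sqrt\gamma$, the error term is $o(1)$ and the density of $\xi$ is $(1+o(1))/\sqrt{2\pi}$. As $\ln\psi$ is Lipschitz,
$$\mathrm E\big[\psi\,\mathbf 1_\Omega\mid\mathbf n^\perp\big]=(1+o(1))\frac{\int\psi}{\sqrt{2\pi}\,d}.$$
Combining this with $a_Ia_{I'}\le CL\sqrt\gamma$ proves the first assertion. Combining it with (17) proves (15). ∎

## Appendix D. Proof of (7)

*Upper bound.* Use the outer partition. Discard the lighter cell of every pair $I<I'$ with $\sup I'-\inf I>h$. The remaining cells fit in an interval of length $h$. Hence $P(h)\le\sum\int\min(m_I,m_{I'})\,d\mathbf x$, where the sum runs over these pairs.

The products $I\times I'$ lie in $\mathcal D_h(2w)$. Apply (13) with $\psi_1$ and average over the offset. By Lemma 4, central regular pairs contribute at most $(1+o(1))G_h(2w)$, and noncentral regular pairs contribute $o(G_h(2w))$. By (12) and Lemma 3, irregular pairs contribute a negligible multiple of $G_h(\Delta)$. This proves the upper bound.

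*A rough lower bound.* Use the inner partition. For $\theta\in I$ and $\theta'\in I'$, take
$$\lambda=(4\delta)^{-1}\min(p_\theta,p_{\theta'})\,\mathbf 1\{|\hat c_I-c_{I'}|\le\delta,\ |\hat c_{I'}-c_I|\le\delta\},$$
which is admissible in (2). For $t\ge1$, one has $\int\min(p_\theta,p_{\theta'})\,d\mathbf x\ge c\rho/(T\sqrt\gamma)$. By Lemma 2 and $\min(p_\theta,p_{\theta'})\le\sqrt{p_\theta p_{\theta'}}$, the indicator removes only a negligible multiple of $\rho/T$. Therefore
$$P(h)\ge\gamma^{-1}G_h(0),\qquad h\ge1.\tag{18}$$

*The sharp lower bound.* Let the *partner* of $I$ be the heaviest cell whose grid point is within $\delta$ of $\hat c_I$. Pairs of mutual partners are disjoint. If $\inf I'-\sup I>h$, every interval of length $h$ misses $I$ or $I'$. Hence
$$P(h)\ge\sum_{\inf I'-\sup I>h}\int\min(m_I,m_{I'})\,\mathbf 1\{I,I'\text{ are mutual partners}\}\,d\mathbf x .$$
These products $I\times I'$ cover $\mathcal D_h(-\Delta)$.

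For a central regular pair, Lemmas 2 and 4 show that $I$ and $I'$ are mutual partners on $\Omega$, outside an event of negligible probability. By (13) and (15), averaged over the offset, $P(h)$ is at least $(1-o(1))/\pi$ times the integral of $k$ over the regular pairs of $\mathcal D_h(-\Delta)$.

By Lemma 3, the integral over the irregular pairs is a negligible multiple of $G_h(0)$. By (18), it is $o(P(h))$. This proves the lower bound. ∎

## Appendix E. Proof of (8)

With $p(\mathbf x)=\int_0^Tp_u\,du$, the formula for the conditional variance gives
$$\mathrm{MMSE}=\int\iint_{0\le\theta<\theta'\le T}t^2\,\frac{p_\theta p_{\theta'}}{p(\mathbf x)}\,d\theta\,d\theta'\,d\mathbf x.\tag{19}$$

*Nearby pairs.* Let $a\in[1/2,2]$. It is first shown that the pairs with $t\le a$ contribute $(1+o(1))\mathrm E[1/J(\theta)]$ to (19) and to each of $F(0)$ and $F(\pm\Delta)$. For (19), this is a uniform version of classical local asymptotics [23].

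For $t\le\delta$, one has $k=(1+o(1))f(\theta)e^{-J(\theta)t^2/8}/t$, and
$$\frac14\int_0^\infty te^{-Jt^2/8}\,dt=\frac1J .$$
The range $\delta<t\le a$ is negligible by (A1). This proves the claim for $F$.

The contribution to (19) is half the expectation of the posterior mean of $(u-\theta)^2\mathbf 1\{|u-\theta|\le a\}$, where $\mathbf x=\mathbf s(\theta)+\mathbf n$. For a cell $K$, (12) gives
$$\mathrm E\big[\sqrt{m_K/p_\theta}\,\big|\,\theta\big]=\int_K\sqrt{f(u)/f(\theta)}\,\rho(\theta,u)\,\mathrm E_{\theta u}[a_K]\,du\le C\sqrt\gamma\int_K\rho(\theta,u)\,du .$$
By (A1) and (A3), with the same splitting as in Lemma 2, $\int_{|u-\theta|\ge\delta/2}\rho\,du$ is negligible. Subadditivity of the square root and Markov's inequality then give $\int_{|u-\theta|>\delta}p_u\,du\le\gamma^{-3}p_\theta$, outside an event of negligible probability.

Outside another such event, the argument for (16) gives
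$$\ln(p_{\theta+v}/p_\theta)=bv-\tfrac12Jv^2+o(1),\qquad |v|\le\delta,$$
with $b=\langle\mathbf n,\mathbf s'(\theta)\rangle$ and $|b|\le L\sqrt\gamma$. For $\theta\in[\delta,T-\delta]$, the posterior mean in question is thus $(1+o(1))(b^2/J^2+1/J)$, and its expectation is $(2+o(1))/J$.

The remaining values of $\theta$ have prior probability $O(\delta)$ and contribute $O(\delta^3)=o(1/\gamma)$. On the exceptional events the posterior mean is at most $4$. This proves the claim for (19).

In particular, $\mathrm{MMSE}\ge c/\gamma$. By (1) and (18), also $\mathrm{MMSE}\ge(4\pi\gamma)^{-1}\iint_{\mathcal D_1(0)}(t^2-1)k$. Together these give
$$F(0)\le C\gamma\cdot\mathrm{MMSE}.\tag{20}$$

*Distant pairs: upper bound.* Use the outer partition, and write $t_{II'}=|c_I-c_{I'}|$. Since $mm'/(m+m')$ increases in both arguments, the pairs with $t>2$ contribute to (19) at most
$$\sum_{I<I',\ t_{II'}\ge1}(t_{II'}+w)^2\int\frac{m_Im_{I'}}{m_I+m_{I'}}\,d\mathbf x .$$
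Apply (13) with $\psi_2$ and Lemmas 3 and 4, as in Appendix D. After averaging over the offset, the sum is at most
$$\frac{1+o(1)}4\iint_{\mathcal D_1(2w)}t^2k+o(F(\Delta)).$$
Adding the nearby pairs proves the upper bound in (8).

*Distant pairs: lower bound.* Use the inner partition, and let $t_{II'}\ge1$. Write
$$p(\mathbf x)=m_I+m_{I'}+r_1+r_2,$$
where $r_1$ is the mass of the other cells whose grid points are within $2\delta$ of $c_I$ or $c_{I'}$. With $e_{II'}=\sqrt{m_Im_{I'}}$,
$$\frac{m_Im_{I'}}{p(\mathbf x)}\ge\frac{m_Im_{I'}}{m_I+m_{I'}+r_1}-e_{II'}\min\Big\{1,\frac{r_2}{m_I+m_{I'}}\Big\}.\tag{21}$$
Multiply (21) by $t_{II'}^2$, sum over $I<I'$, integrate over $\mathbf x$ and average over the offset.

For a central regular pair, $r_1=o(m_I+m_{I'})$ on $\Omega$. By (13), (15), Lemma 3 and (20), the first term therefore yields at least
$$\frac{1-o(1)}4\iint_{\mathcal D_1(-\Delta)}t^2k-o(\mathrm{MMSE}).\tag{22}$$

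It remains to bound the second term. Every cell $K$ counted in $r_2$ satisfies $t_{KI'}\ge t_{II'}/2$ or $t_{KI}\ge t_{II'}/2$. Let $\mathcal S(I,I')$ be the set of cells $K$ with $t_{KI}>2\delta$ and $t_{KI'}\ge t_{II'}/2$. Since $\min(1,\sum y_K)\le\min(1,\sum\sqrt{y_K})$, the second term of (21) is at most
$$\min\Big\{e_{II'},\sum_{K\in\mathcal S(I,I')}e_{KI'}\Big\}\tag{23}$$
plus the same expression with $I$ and $I'$ interchanged.

Fix $I'$, and put
$$W_{I'}=\sum_{K:\ t_{KI'}\ge1/2}t_{KI'}^2\,e_{KI'}\,\mathbf 1\{|\hat c_{I'}-c_K|>\delta\}.$$
Now sum $t_{II'}^2$ times (23) over $I$, distinguishing two cases.

- If $|\hat c_{I'}-c_I|>\delta$, use the first entry of the minimum. These cells together contribute at most $W_{I'}$.
- There are at most $3\delta/w$ other cells $I$. For each of them, every $K\in\mathcal S(I,I')$ satisfies $|\hat c_{I'}-c_K|>\delta$ and $t_{II'}^2\le4t_{KI'}^2$. The second entry of the minimum then contributes at most $4W_{I'}$.

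The total loss is thus at most $C(\delta/w)\sum_{I'}\int W_{I'}\,d\mathbf x$. By (13) with $\psi\equiv1$ and Lemma 2, this is a negligible multiple of $F(0)$. By (20), it is $o(\mathrm{MMSE})$.

Finally, $t=(1+o(1))t_{II'}>1/2$ on $I\times I'$. Adding the contribution of the pairs with $t\le1/2$ to (22) proves the lower bound in (8). ∎
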